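# ADMISSIBLE AND BAYES SOLUTIONS OF UNDERSAMPLED UNCORRELATED LINEAR DISCRIMINANT ANALYSIS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data dimension $m$ is at least the sample size $n$, the optimization problem defining uncorrelated linear discriminant analysis (ULDA) has infinitely many solutions, and they classify new data differently. We ask which ways of selecting a solution are optimal for misclassification probability, and we give exact finite-sample answers. (i) For Gaussian classes with unknown class probabilities, means, and common covariance, and with fixed training class sizes, every measurable selection is admissible: no classifier, linear or not, improves on it uniformly. (ii) For two classes with at least two training points each and $m>n$, we characterize the continuous, scale-equivariant selections from the solution set that are strictly Bayes for some exchangeable density. They are exactly those given by a quadratic form in the maximal minors of a matrix of data differences, positive on matrices of full rank. (iii) Under the same conditions on the classes and the dimension, minimizing a norm is strictly Bayes if and only if the norm comes from an inner product. For every other norm, including the $\ell_1$ norm of sparse ULDA, there is an open set of inputs on which the classifier is wrong exactly as often as it is right, under every data distribution.

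**Key words.** uncorrelated linear discriminant analysis, undersampled problems, admissibility, minimum-norm solution, Plücker coordinates

**AMS subject classifications.** 15A09, 15A75, 46C15, 62C15, 62H30

## 1. Introduction

Uncorrelated linear discriminant analysis (ULDA) [2], [3] maximizes between-class scatter under the constraint that the extracted features are uncorrelated. On undersampled data the maximizer is far from unique. Chu, Goh, and Hung [1] parameterized all solutions and asked for a mathematical reason to prefer one of them. They showed that the solutions of minimum Frobenius norm are exactly those that both maximize a distance ratio and reproduce a pseudoinverse version of maximum likelihood classification. Zhang and Chu [4] later selected the solution of minimum $\ell_1$ norm instead.

These results do not compare errors on test data. Moreover, the Moore–Penrose inverse presupposes the Euclidean inner product, so it cannot explain why a Euclidean norm should be minimized. In the experiments of [1, Table 6], other solutions are sometimes more accurate. Two questions therefore remain. Is any selection uniformly better than another? If not, does any statistical property distinguish the minimum-norm selection?

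Classical admissibility results for Fisher's rule concern a known covariance or an invertible scatter matrix; see Das Gupta [5], Kiefer and Schwartz [6], and also [7]. For undersampled data, the two-class minimum-norm solution is the maximal data piling direction [8]. The errors of this rule and of closely related ones have been estimated under assumptions on the covariance [9], [10], [11]. In regression, there are risk bounds for general norms [12] and an optimal response-linear interpolator for known covariance [13]. Ranade and Sahai [14] show in a stylized model that projecting onto the training span does not increase two symmetric risk criteria. For one point in each of two Gaussian classes with common covariance, Bleakley and Ramdas [15] prove that the Euclidean rule beats chance. To our knowledge, neither question above has been answered.

We prove the following.

(i) Let $m\ge n$, and consider Gaussian classes with unknown class probabilities, means, and common covariance. If two classifiers agree as the test point approaches the affine hull of the training data, then neither dominates the other. If the training class sizes are fixed, or if there are two classes, then every ULDA selection is admissible among all classifiers (Theorem 4).

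(ii) Let $m>n$, with two classes of at least two training points each. We determine all continuous, scale-equivariant selections from the solution set that are strictly Bayes for some exchangeable density. Every other such selection has a set of inputs on which it performs exactly like a fair coin under every distribution (Theorem 8).

(iii) For the same classes and dimensions, a norm-minimizing selection avoids this defect if and only if the norm comes from an inner product. No smoothness or strict convexity is assumed (Corollary 9).

The proof of (i) uses the rank-one perturbations of the precision matrix introduced in [6] and limits of priors in the manner of Blyth [16]. Its new ingredient is an identity that reduces an average error difference to an integral over the affine hull. Unlike the no-free-lunch theorem of Wolpert [17], it holds within the Gaussian model. The proof of (ii) uses cycles in the one-inclusion graph of Haussler, Littlestone, and Warmuth [18], which we relate to the symmetry of orthogonality.

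## 2. Uncorrelated LDA

Let $A=[a_1\ \cdots\ a_n]\in\mathbf R^{m\times n}$ have label vector $y\in\{1,\dots,k\}^n$. Class $i$ has $n_i\ge1$ points and centroid $c^{(i)}$, and $c$ is the global centroid. Put

$$S_b=\sum_{i=1}^k n_i(c^{(i)}-c)(c^{(i)}-c)^T,\qquad S_t=\sum_{i=1}^n(a_i-c)(a_i-c)^T,\qquad S_w=S_t-S_b .$$

Throughout, $m\ge n\ge k\ge2$ and the columns of $A$ are affinely independent, which excludes only a null set. Their affine hull is $\operatorname{aff}(A)$. We write $\mathbf 1$ for a vector of ones, $\mathbf e_j$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm.

ULDA solves

$$G=\arg\max_{G^TS_tG=I}\operatorname{Trace}(G^TS_bG),\tag{1}$$

where the number of columns of $G$ is free. It assigns a test point $h$ to the class

$$\arg\min_j|G^T(h-c^{(j)})|.\tag{2}$$

A *selection* is a Borel map taking $(A,y)$ to a solution of (1). The resulting rule (2), with ties broken in a fixed way, is a *ULDA classifier*. A general *classifier* is a Borel map $\varphi(A,y,h)$ into the probability vectors of $\mathbf R^k$, where $\varphi_j$ is the probability of choosing class $j$.

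**Admissibility.** A *Gaussian population* draws label $i$ with probability $\pi_i>0$ and then draws a point from $N(\mu_i,\Sigma)$, with $\Sigma$ positive definite. All these parameters are unknown. Fix a nonempty set $\mathcal Y$ of training label vectors, each containing all $k$ classes. Draw $n+1$ independent labeled points, condition on $y\in\mathcal Y$, and let $\operatorname{err}(\varphi)$ be the probability of misclassifying the last point.

We say that $\varphi'$ *dominates* $\varphi$ if $\operatorname{err}(\varphi')\le\operatorname{err}(\varphi)$ for all Gaussian populations, with strict inequality for at least one. An undominated classifier is *admissible*. When $\mathcal Y$ is a single vector, this is the classical notion based on the $k$ conditional error probabilities.

Two classifiers *agree on the hull* if, for every $y\in\mathcal Y$, almost every $A$, and almost every $h_0\in\operatorname{aff}(A)$,

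$$\varphi'(A,y,h)-\varphi(A,y,h)\to0\qquad\text{as }h\to h_0\text{ in }\mathbf R^m .$$

**Distribution-free optimality.** For the next two definitions, fix $y$ and a nonrandomized classifier.

The classifier is *strictly Bayes* if there is a probability density $F$ of $n+1$ labeled points, invariant under permutations of these points, such that for almost every $(A,h)$ the chosen class is the unique maximizer of $j\mapsto F(A,y,h,j)$. Any mixture of i.i.d. sampling densities is an allowed choice of $F$.

For $k=2$, a *blind set* is a Borel set $\mathcal O$ of pairs $(A,h)$, of positive Lebesgue measure, with the following property. For $n+1$ independent draws from any distribution on $\mathbf R^m\times\{1,2\}$,

$$\Pr\{\text{training labels }y,\ (A,h)\in\mathcal O,\ \text{correct}\}=\Pr\{\text{training labels }y,\ (A,h)\in\mathcal O,\ \text{wrong}\}.$$

Reversing all decisions on a blind set therefore never changes the error.

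**Selection criteria.** Let $k=2$, $W=\operatorname{range}(S_w)$, and $v=c^{(1)}-c^{(2)}$. Then $\dim W=n-2$. The one-column solutions of (1) are the vectors $\pm\sqrt{n/(n_1n_2)}\,g$ with $g$ in

$$L(W,v)=\{g\in\mathbf R^m:\ g\perp W,\ g^Tv=1\}.$$

A *criterion* is a Borel map $L\mapsto g(L)\in L$ on these affine subspaces such that $g(tL)=t\,g(L)$ for all $t\ne0$. Thus a criterion sees only the solution set, and it respects a common change of units and an exchange of the class names. Minimizing any norm gives a criterion, provided ties are broken equivariantly, for example by Euclidean length.

When $W$ is understood, we write $g_v(u)=g(L(W,v))^Tu$. Rule (2) chooses class 1 when $g_v(2h-c^{(1)}-c^{(2)})>0$ and class 2 when this number is negative.

## 3. New results

We first prove admissibility (Theorem 4) and then characterize the Bayes criteria (Theorem 8 and Corollary 9).

Every $h_0\in\operatorname{aff}(A)$ equals $A\alpha$ for a unique $\alpha$ with $\mathbf 1^T\alpha=1$. Define

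$$\beta_i=\sum_{r:\,y_r=i}\alpha_r,\qquad d_j=\sum_{i=1}^k\frac{(\beta_i-\delta_{ij})^2}{n_i}.$$

For $i\neq j$, the difference $d_i-d_j$ is a nonconstant affine function of $\alpha$. Hence $d_j$ has a unique minimizer $j^*$ for almost every $\alpha$.

**Lemma 1.** *For every solution $G$ of (1), the number $|G^T(A\alpha-c^{(j)})|^2-d_j$ does not depend on $j$. Consequently, every ULDA classifier chooses $j^*$ in a neighborhood of almost every point of $\operatorname{aff}(A)$.*

*Proof.* Put $Z=G^TA(I-\mathbf 1\mathbf 1^T/n)$. By affine independence, as $G$ ranges over the feasible set, $Z$ ranges over all matrices with orthonormal rows orthogonal to $\mathbf 1$.

Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class and orthogonal to $\mathbf 1$. The objective is $\operatorname{Trace}(Z\Pi Z^T)\le k-1$. Equality holds exactly when $Z^TZ=\Pi+\Pi'$, where $\Pi'$ is an orthogonal projection annihilating all vectors constant on each class.

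Let $\iota_j$ have entries $1/n_j$ on class $j$ and zero elsewhere. Then

$$|G^T(A\alpha-c^{(j)})|^2=|Z(\alpha-\iota_j)|^2=d_j+|\Pi'\alpha|^2 .$$

The last assertion follows by continuity in $h$. ∎

Let $\mathcal F_m$ consist of the functions

$$f(x,i)=\exp\left(-\tfrac12x^TKx+u_i^Tx+\lambda_i\right),\qquad K\text{ positive definite},\quad u_i\in\mathbf R^m,\quad\lambda_i\in\mathbf R .$$

These are exactly the positive multiples of the densities of Gaussian populations. Write $f_\otimes=f(h,j)\prod_if(a_i,y_i)$. For two classifiers, put $\psi=\varphi'-\varphi$ and

$$\Delta(f)=\sum_{y\in\mathcal Y}\sum_{j=1}^k\int\psi_j\,f_\otimes\,dA\,dh .$$

This is a positive multiple of $\operatorname{err}(\varphi)-\operatorname{err}(\varphi')$, and it is continuous in the parameters of $f$. Since $\sum_j\psi_j=0$, we have $\Delta(f)=0$ whenever $f$ is *label-free*, that is, independent of $i$. The family $\mathcal F_m$ is closed under the operation

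$$f_{\eta,t}(x,i)=f(x,i)\exp\left(-\tfrac12(\eta^Tx-t_i)^2\right),\qquad\eta\in\mathbf R^m,\quad t\in\mathbf R^k .$$

Suppose for now that $m=n$, so that $\operatorname{aff}(A)$ is a hyperplane. Choose its unit normal $\nu$ measurably, and write $h=h_0+s\nu$ with $h_0=A\alpha$. Put

$$D=[a_2-a_1\ \cdots\ a_n-a_1],\qquad V=\det(D^TD)^{1/2}.$$

For positive semidefinite $C\in\mathbf R^{k\times k}$ and $\varepsilon>0$, define

$$J_\varepsilon(f,C)=(2\pi)^{-(n+1)/2}\,\mathbb E_{t\sim N(0,C)}\int_{\mathbf R^n}\int_{\mathbf R}e^{-\varepsilon^2|\eta|^2/2}\,\Delta(f_{\eta,\,t-b\mathbf 1})\,db\,d\eta$$

and

$$\sigma_0^2=1+|\alpha|^2,\qquad\sigma_j^2=\sigma_0^2+(\beta-\mathbf e_j)^TC(\beta-\mathbf e_j),$$

$$\kappa_j=(\tau^2+\sigma_j^2)^{-1/2}-(\tau^2+\sigma_0^2)^{-1/2},\qquad\tau\in\mathbf R .$$

Let $d\mu=V^{-1}d\tau\,dh_0\,dA$, where $dh_0$ is surface measure on $\operatorname{aff}(A)$. A superscript $\varepsilon$ denotes evaluation at $h=h_0+\varepsilon\tau\nu$, and a superscript $0$ denotes evaluation at $h_0$.

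**Lemma 2.** *Let $m=n$ and $f\in\mathcal F_n$. Then $f_\otimes^0\kappa_j\in L^1(\mu)$, and as $\varepsilon\to0$,*

$$J_\varepsilon(f,C)-J_\varepsilon(f,0)=\sum_{y,j}\int\psi_j^\varepsilon\,f_\otimes^0\,\kappa_j\,d\mu+o(1).\tag{3}$$

*Proof.* Put $z_i=\eta^Ta_i+b$ for $i\le n$, $z_{n+1}=\eta^Th+b$, and $y_{n+1}=j$. Then $J_\varepsilon(f,C)=\sum_{y,j}\int\psi_jf_\otimes M\,dA\,dh$, where

$$M=(2\pi)^{-(n+1)/2}\,\mathbb E\iint\exp\Big(-\tfrac12\varepsilon^2|\eta|^2-\tfrac12\sum_{i=1}^{n+1}(z_i-t_{y_i})^2\Big)\,db\,d\eta .$$

For fixed $\varepsilon$ the function $M$ is bounded, which justifies the interchange of integrals.

The map $(\eta,b)\mapsto z$ has Jacobian $V|s|$. Its inverse gives the orthogonal decomposition $\eta=\eta_0+(\zeta/s)\nu$, where

$$\eta_0=D(D^TD)^{-1}(z_2-z_1,\dots,z_n-z_1)^T,\qquad\zeta=z_{n+1}-\sum_{i\le n}\alpha_iz_i .$$

Therefore

$$M=\frac1{V|s|}\,\mathbb E\exp\Big(-\frac{\varepsilon^2|\eta_0|^2}2-\frac{\varepsilon^2\zeta^2}{2s^2}\Big),$$

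where now $z_i=t_{y_i}+\xi_i$ and the $\xi_i$ are independent standard normal variables, independent of $t$. Since $\zeta\sim N(0,\sigma_j^2)$, deleting the term in $\eta_0$ gives

$$\overline M=V^{-1}(s^2+\varepsilon^2\sigma_j^2)^{-1/2}.$$

We bound the effect of this deletion. The vector $\eta_0$ does not involve $\xi_{n+1}$, and the expectation of $e^{-\varepsilon^2\zeta^2/(2s^2)}$ over $\xi_{n+1}$ alone is at most $|s|(s^2+\varepsilon^2)^{-1/2}$. Also $1-e^{-x^2/2}\le x^{1/2}$ for $x\ge0$, and the least singular value of $D$ is at least $V/\|D\|_2^{n-2}$. Hence

$$0\le\overline M-M\le\frac{\varepsilon^{1/2}\,\mathbb E|\eta_0|^{1/2}}{V\sqrt{s^2+\varepsilon^2}}\le\frac{c_1\varepsilon^{1/2}\|D\|_2^{(n-2)/2}}{V^{3/2}\sqrt{s^2+\varepsilon^2}},$$

with $c_1$ depending only on $n$ and $C$. For some $c_2,c_3>0$ depending on $f$,

$$f_\otimes\le c_2\exp\left(-c_3(\|A\|_F^2+|h_0-a_1|^2+s^2)\right).\tag{4}$$

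For a standard Gaussian $n\times(n-1)$ matrix $D$, the QR factorization shows that $V$ is a product of independent $\chi_2,\dots,\chi_n$ variables. Each has a finite moment of order $-3/2$. Thus $V^{-1}$ and $V^{-3/2}\|D\|_2^{(n-2)/2}$ are integrable against $e^{-c_3\|A\|_F^2}$. It follows that

$$\int f_\otimes(\overline M-M)\,dA\,dh=O\big(\varepsilon^{1/2}\log(1/\varepsilon)\big).$$

Apply this estimate to $C$ and to $0$, subtract, and substitute $s=\varepsilon\tau$. We obtain (3) with $f_\otimes^\varepsilon$ in place of $f_\otimes^0$. Finally,

$$\int|\kappa_j|\,d\tau=\log(\sigma_j^2/\sigma_0^2),$$

which is bounded because $|\beta-\mathbf e_j|\le1+\sqrt n\,|\alpha|$. By (4), the stated integrability holds, and dominated convergence lets us replace $f_\otimes^\varepsilon$ by $f_\otimes^0$. ∎

The next lemma reduces $m>n$ to $m=n$. For $B\in\mathbf R^{(m-n)\times(n+1)}$, embed $\mathbf R^n$ in $\mathbf R^m$ by

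$$x\mapsto\begin{bmatrix}x\\B\tilde x\end{bmatrix},\qquad\tilde x=\begin{bmatrix}x\\1\end{bmatrix}.$$

Applying this embedding to all $n+1$ points turns $\varphi,\varphi'$ into classifiers $\varphi_B,\varphi_B'$ in dimension $n$. Let $\psi_B$ and $\Delta_B$ be the corresponding difference and functional.

**Lemma 3.** *Let $m>n$.*

(a) *If $\Delta\ge0$ on $\mathcal F_m$, then for almost every $B$ we have $\Delta_B\ge0$ on $\mathcal F_n$.*

(b) *If $\Delta_B\equiv0$ for almost every $B$, then $\Delta\equiv0$.*

*Proof.* Let $X$ consist of the first $n$ rows of $[A\ h]$, and let $\tilde X$ be $X$ with a row of ones appended. The square matrix $\tilde X$ is invertible almost everywhere.

(a) Let $f\in\mathcal F_n$. Draw the remaining coordinates of each point from $N(B\tilde x,\delta^2I)$. This defines a member of $\mathcal F_m$. With $\Xi$ a standard Gaussian matrix, we get

$$0\le\sum_{y,j}\int f_\otimes\;\mathbb E\,(\psi_{B+\delta\Xi\tilde X^{-1}})_j\,dX .$$

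Integrate over $B$ in a bounded Borel set $\mathcal B$ and let $\delta\to0$. Continuity of translations in $L^1_{\rm loc}$ and dominated convergence give $\int_{\mathcal B}\Delta_B(f)\,dB\ge0$. Thus $\Delta_B(f)\ge0$ for almost every $B$. Apply this to a countable dense set of parameters and use continuity.

(b) Let $T$ consist of $XX^T$, the class sums, and the class counts of the $n+1$ labeled points. The functional $\Delta_B$ is the Laplace transform of the image under $T$ of the signed measure with density $(\psi_B)_j$. If this transform vanishes on the open parameter set, the image measure is zero. Hence $(\psi_B)_j$, summed over $y$ and $j$, integrates to zero against every integrable function of $T$.

Now take $f\in\mathcal F_m$. In $\Delta(f)$, write the last $m-n$ rows of $[A\ h]$ as $B\tilde X$. The Jacobian is $|\det\tilde X|^{m-n}$. For fixed $B$, both $f_\otimes$ and this Jacobian are functions of $T$, the latter because $T$ determines $\tilde X\tilde X^T$. Fubini's theorem gives $\Delta(f)=0$. ∎

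**Theorem 4.** *Let $m\ge n$, and consider the Gaussian populations of section 2.*

(i) *If two classifiers agree on the hull, then neither dominates the other.*

(ii) *Suppose that all $y\in\mathcal Y$ have the same class sizes, or that $k=2$. Then every classifier that agrees on the hull with a ULDA classifier is admissible. In particular, every selection of a solution of (1) gives an admissible classifier.*

*Proof.* Suppose that $\Delta\ge0$. We must show that $\Delta\equiv0$. The proof has three arguments.

- Argument 1 proves the conclusion for $m=n$ under the condition
$$\int|\psi_j^\varepsilon|\,|p|\,d\mu\to0\qquad\text{for all }y,\ j,\text{ and }p\in L^1(\mu).\tag{5}$$
- Argument 2 verifies (5) in both parts of the theorem.
- Argument 3 treats $m>n$.

*Argument 1.* Let $\mathcal F^{(r)}$ consist of the functions

$$f_0(x)\prod_{\ell=1}^r\exp\left(-\tfrac12(\eta_\ell^Tx-t_{\ell i})^2\right),$$

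where $f_0\in\mathcal F_n$ is label-free. We know that $\Delta=0$ on $\mathcal F^{(0)}$.

Suppose that $\Delta=0$ on $\mathcal F^{(r)}$, and take $f\in\mathcal F^{(r)}$. Since $f_{\eta,-b\mathbf 1}\in\mathcal F^{(r)}$, we have $J_\varepsilon(f,0)=0$. By (3) and (5), $J_\varepsilon(f,I)\to0$. But $J_\varepsilon(f,I)$ is nonnegative and does not decrease as $\varepsilon$ decreases, so it is zero. Its integrand is continuous and nonnegative, and therefore $\Delta(f_{\eta,t})=0$ for all $\eta,t$. Thus $\Delta=0$ on $\mathcal F^{(r+1)}$.

It remains to see that $\mathcal F^{(k)}=\mathcal F_n$. Given $K,u_i,\lambda_i$, take $R$ large and put

$$R_\ell=\sqrt{R-2\lambda_\ell},\qquad\eta_\ell=u_\ell/R_\ell,\qquad t_{\ell i}=R_\ell\delta_{\ell i},$$

$$f_0(x)=\exp\Big(\tfrac R2-\tfrac12x^T\Big(K-\sum_{\ell=1}^k\eta_\ell\eta_\ell^T\Big)x\Big).$$

The matrix in $f_0$ is positive definite for large $R$, and the product above is the given function.

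*Argument 2.* In part (i), $\psi^\varepsilon\to0$ almost everywhere, so (5) follows from dominated convergence.

In part (ii), $\varphi'$ is arbitrary, and Lemma 1 gives $\varphi^\varepsilon\to\mathbf e_{j^*}$ almost everywhere. If the class sizes are fixed, take $C=\operatorname{diag}(1/n_1,\dots,1/n_k)$. Then $\sigma_j^2=\sigma_0^2+d_j$. If $k=2$, take $C=I$. Then $\sigma_j^2-\sigma_0^2=2(1-\beta_j)^2$ and $d_j=(1/n_1+1/n_2)(1-\beta_j)^2$. In either case,

$$\kappa_{j^*}>\kappa_j\qquad(j\ne j^*)$$

almost everywhere. For a label-free $f$ we have $J_\varepsilon(f,0)=0$, so (3) gives

$$0\le J_\varepsilon(f,C)=-\sum_{y,j}\int(\varphi'_j)^\varepsilon\,f_\otimes^0\,(\kappa_{j^*}-\kappa_j)\,d\mu+o(1).$$

Each integral is nonnegative and must therefore tend to zero. Hence $\int(1-(\varphi'_{j^*})^\varepsilon)\,p_0\,d\mu\to0$ for the integrable, almost everywhere positive weight

$$p_0=f_\otimes^0\min_{j\ne j^*}(\kappa_{j^*}-\kappa_j).$$

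The same limit holds with $|p|$ in place of $p_0$ for every $p\in L^1(\mu)$. Indeed, $|p|\le Rp_0+(|p|-Rp_0)^+$, and the integral of the last term tends to zero as $R\to\infty$. This proves (5).

*Argument 3.* If $A'\in\mathbf R^{n\times n}$ has affinely independent columns, then $B\mapsto B\tilde A'$ is a linear surjection onto $\mathbf R^{(m-n)\times n}$. Thus, for almost every $B$, the embedded training matrix avoids a given null set for almost every $A'$. The embedding also preserves the coordinates $\alpha$. Hence the limits on the hull used in Argument 2 hold for $\varphi_B,\varphi'_B$ for almost every $B$.

Lemma 3(a) and the first two arguments give $\Delta_B\equiv0$ for almost every $B$. Lemma 3(b) completes the proof. ∎

Part (i) is not specific to ULDA. Take any classifier that compares affine scores and almost never has a tie on the hull. Change the slopes of the scores by data-dependent vectors in the null space of $S_t$, keeping their values at $c$. If this lowers the error for one Gaussian population, it raises the error for another.

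**Corollary 5.** *Under the hypotheses of Theorem 4(ii), every classifier is an almost everywhere limit of admissible classifiers. Their errors converge to its error for every Gaussian population.*

*Proof.* Use a ULDA classifier when $\operatorname{dist}(h,\operatorname{aff}(A))<\delta$, use the given classifier otherwise, and let $\delta\to0$. The hull is a null set because $m\ge n$. ∎

Domination therefore cannot choose among the solutions, and we turn to the Bayes property. From here through Corollary 9, assume that

$$k=2,\qquad n_1,n_2\ge2,\qquad m>n.\tag{6}$$

Put $r=n-1$. The coordinates of a *decomposable* vector $u_1\wedge\cdots\wedge u_r\in\Lambda^r\mathbf R^m$ are the maximal minors of $[u_1\ \cdots\ u_r]$. Two nonzero decomposable vectors are *adjacent* if their subspaces meet in a subspace $W$ of dimension $r-1$. They can then be written as $x=w\wedge u_1$ and $x'=w\wedge u_2$, where $w$ is the wedge product of a basis of $W$. Given a criterion, define

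$$x\succ x'\iff g_{u_1-u_2}(u_1+u_2)>0 .$$

By scale equivariance, this does not depend on the representation, and it is unchanged when $x$ and $x'$ are multiplied by the same nonzero number. If $\dim U=n$, then every element of $\Lambda^rU$ is decomposable and any two independent elements are adjacent.

For $n+1$ labeled points with both classes present, choose a representative of each class. Let $\omega$ be the wedge product of the $r$ differences between the other points and their representatives. Changing the order or the representatives changes at most the sign of $\omega$. If the test point has label $j$, then $\omega=\pm\omega_j$, where

$$\omega_j=w\wedge(h-c^{(j)})$$

and $w$ is formed from the training differences. The classifier chooses class 2 when $\omega_1\succ\omega_2$ and class 1 when $\omega_2\succ\omega_1$.

**Lemma 6.** *Let $\dim U=n$, and let $x_1,x_2,x_3\in\Lambda^rU$ be pairwise independent with*

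$$x_1\succ x_2\succ x_3\succ-x_1 .$$

*If the criterion is continuous at the three affine subspaces used in these comparisons, then its classifier has an open blind set.*

*Proof.* Changing signs closes the cycle: $-x_1\succ-x_2\succ-x_3\succ x_1$. Each of the six comparisons holds on an open neighborhood in the set of adjacent pairs. After a perturbation within these neighborhoods, we may assume that $x_1,x_2,x_3$ are linearly independent. Put

$$E_1=\tfrac12(x_1+x_3),\qquad E_2=\tfrac12(x_1-x_2),\qquad E_3=\tfrac12(x_3-x_2).$$

The sum $\sum_is_iE_i$ takes the values $x_1,x_2,x_3,-x_1,-x_2,-x_3$ as $s$ runs through

$$(+,+,-),\ (+,-,-),\ (+,-,+),\ (-,-,+),\ (-,+,+),\ (-,+,-).\tag{7}$$

Identify $\Lambda^rU$ with $U^*$ through the wedge product. Choose a basis $p_0,p_1,p_2,p_3,b_1,\dots,b_{n-4}$ of $U$ in which $E_1,E_2,E_3$ are the coordinate functionals of $p_1,p_2,p_3$. Put $w'=b_1\wedge\cdots\wedge b_{n-4}$. Replacing $p_i$ by $p_0$ in $w'\wedge p_1\wedge p_2\wedge p_3$ gives $\lambda E_i$, with the same $\lambda\neq0$ for $i=1,2,3$.

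Consider the following $n+1$ affinely independent points.

- Class 1 contains $-Rp_0$ and the points $-Rp_0+b_i$ for $i\le n_1-2$.
- Class 2 contains $Rp_0$ and the points $Rp_0+b_i$ for the remaining $i$.
- For $i=1,2,3$, the point $p_i$ is in class 1 if $s_i=+1$ and in class 2 otherwise.

For this configuration,

$$\omega_s=w'\wedge\bigwedge_{i=1}^3(p_i+s_iRp_0)=w'\wedge p_1\wedge p_2\wedge p_3+R\lambda\sum_is_iE_i .$$

For large $R$, we thus have $\omega_s\succ\omega_{s'}$ whenever $s'$ follows $s$ cyclically in (7). This remains true when the points move in a product $\mathcal B$ of small disjoint open balls.

Consecutive patterns $s,s'$ differ at one point, and the other $n$ points have class sizes $n_1,n_2$. Trained on those $n$ points, the classifier gives the remaining point its label in $s'$. For each of the six steps, reorder the points so that this test point is last and the training labels are $y$. Let $\mathcal O$ be the union of the six resulting disjoint copies of $\mathcal B$.

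For any distribution, let $P_s$ be the probability that $n+1$ independent draws lie in $\mathcal B$ with the labels specified by $s$. Reordering preserves probabilities. Hence a correct decision on $\mathcal O$ has probability $\sum P_{s'}$, and a wrong decision has probability $\sum P_s$, where both sums run over the six steps. These sums are equal. ∎

**Lemma 7.** *Suppose that there is no blind set. If $u,v$ are independent modulo $W$ and the criterion is continuous at $L(W,u)$ and $L(W,v)$, then $g_v(u)\,g_u(v)\ge0$.*

*Proof.* Otherwise, after replacing $u$ by $-u$ if necessary, $g_v(u)>0>g_u(v)$. For $0<\theta<1$ take

$$x_1=w\wedge(u+v),\qquad x_2=w\wedge(u+\theta v),\qquad x_3=w\wedge(u-v).$$

The three numbers defining the comparisons in Lemma 6 are

$$\frac{2g_v(u)+1+\theta}{1-\theta},\qquad\frac{2g_v(u)-1+\theta}{1+\theta},\qquad-g_u(v).$$

All are positive for $\theta$ near 1. The affine subspaces involved are multiples of $L(W,v)$ and $L(W,u)$. Lemma 6, with $U=W+\operatorname{span}(u,v)$, gives a contradiction. ∎

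**Theorem 8.** *Assume (6). For a continuous criterion, the following statements are equivalent.*

(i) *Its classifier has no blind set.*

(ii) *Its classifier is strictly Bayes.*

(iii) *There is a symmetric bilinear form $Q$ on $\Lambda^{n-1}\mathbf R^m$, with $Q(x,x)>0$ for every nonzero decomposable $x$, such that*

$$g(L(W,v))^Tu=\frac{Q(w\wedge v,\ w\wedge u)}{Q(w\wedge v,\ w\wedge v)}\qquad\text{for all }W,\ v\notin W,\ u.\tag{8}$$

*Conversely, every such $Q$ defines a continuous criterion by (8).*

*Proof.* The last assertion is immediate from (8).

Assume (iii). Then $\omega_1\succ\omega_2$ exactly when $Q(\omega_1,\omega_1)>Q(\omega_2,\omega_2)$. Take

$$F\propto\exp\left(-\|A\|_F^2-|h|^2-Q(\omega,\omega)\right),$$

with $F=0$ when a class is absent. This density is permutation invariant, and ties form a null set. Hence (ii) holds.

Assume (ii), and suppose that $\mathcal O$ is a blind set. Define $\Phi$ on sequences of $n+1$ labeled points to be $+1$ on the first event in the definition of a blind set, $-1$ on the second, and $0$ elsewhere. Apply that definition to the distribution with weights $t_1,\dots,t_{n+1}$ on distinct labeled points $z_1,\dots,z_{n+1}$. The expectation of $\Phi$ is a homogeneous polynomial in $t$ that vanishes on the simplex, so it is identically zero. Its coefficient of $t_1\cdots t_{n+1}$ gives

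$$\sum_{\pi}\Phi(z_{\pi(1)},\dots,z_{\pi(n+1)})=0,$$

where $\pi$ runs over all permutations. Thus $\int\Phi F=0$ for every permutation invariant density $F$. But (ii) gives $\int\Phi F>0$. Hence (i) holds.

Assume (i). We obtain (iii) in four arguments.

- Argument 1 constructs an inner product on each quotient $\mathbf R^m/W$.
- Argument 2 shows that these inner products are compatible on triangles.
- Argument 3 joins them into one function on decomposable vectors.
- Argument 4 shows that this function is a quadratic form.

*Argument 1.* Let $E=\mathbf R^m/W$, which has dimension $m-n+2\ge3$. For nonzero $u,v\in E$, write $u\perp v$ if $g_v(u)=0$, and declare $0$ orthogonal to everything.

This relation is symmetric. Indeed, suppose that $g_v(u)=0$ and $g_u(v)\ne0$. Then $u,v$ are independent, and $g_v(u+\delta v)=\delta$. By continuity, a small $\delta$ of sign opposite to $g_u(v)$ contradicts Lemma 7.

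For $v\neq0$, the set $v^\perp$ is a hyperplane not containing $v$. By symmetry, the orthogonal set $S^\perp$ of a subspace $S$ is the intersection of these hyperplanes over a basis of $S$. Counting dimensions gives $E=S\oplus S^\perp$ and $S^{\perp\perp}=S$.

We use the theorem of Birkhoff and von Neumann [19]: in a real vector space of finite dimension at least three, every inclusion-reversing involution $S\mapsto S^\perp$ of the subspaces with $S\cap S^\perp=0$ is orthogonal complementation for an inner product. Since $g_v(v)=1$, it gives

$$g_v(u)=\frac{\langle v,u\rangle_W}{\langle v,v\rangle_W}.\tag{9}$$

*Argument 2.* For adjacent vectors, define

$$\rho(w\wedge u_1,\ w\wedge u_2)=\frac{\langle u_1,u_1\rangle_W}{\langle u_2,u_2\rangle_W}.$$

Then $\rho(x',x)=1/\rho(x,x')$ and $\rho(tx,x')=t^2\rho(x,x')$. Moreover, $x\succ x'$ exactly when $\rho(x,x')>1$. We claim that pairwise adjacent vectors satisfy

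$$\rho(x_1,x_2)\,\rho(x_2,x_3)\,\rho(x_3,x_1)=1.\tag{10}$$

Their three subspaces either contain a common subspace of dimension $r-1$ or lie in a common subspace of dimension $r+1$. In the first case, (10) follows from the definition.

In the second case, suppose that (10) fails. After reversing the order if necessary, the product exceeds 1. Rescale $x_2,x_3$ so that the three factors are equal. Then $x_1\succ x_2\succ x_3\succ-x_1$, contrary to Lemma 6.

*Argument 3.* We construct a positive function $q$ on the nonzero decomposable vectors such that

$$q(tx)=t^2q(x),\qquad q(x)=\rho(x,x')\,q(x')\quad\text{for adjacent }x,x'.\tag{11}$$

Fix an $r$-dimensional subspace $X_0$. Define the *level* of an $r$-dimensional subspace $X$ to be $r-\dim(X\cap X_0)$. Levels of adjacent subspaces differ by at most one. At level zero, choose any positive $q$ with the required homogeneity. We extend $q$ by induction on the level.

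Let $X\ne X_0$. Its neighbors of lower level are exactly the spaces $H+\mathbf Re$, where $H$ is a hyperplane of $X$ containing $X\cap X_0$ and $e\in X_0\setminus X$. Define $q$ on the vectors representing $X$ by (11), using one such neighbor. Any two choices are joined by the chain

$$H+\mathbf Re,\qquad H+\mathbf Re',\qquad H'+\mathbf Re'.$$

All three are lower neighbors of $X$, and consecutive members are equal or adjacent. By (10) and the induction hypothesis, the definition does not depend on the choice.

It remains to check (11) for adjacent $X,X'$ of the same positive level. By (10), it suffices to find a common lower neighbor. Put $H=X\cap X'$.

- If $H\supset X\cap X_0$, then $H\cap X_0=X\cap X_0=X'\cap X_0$. Take $H+\mathbf Re$ with $e\in X_0\setminus H$.
- Otherwise, there are $e\in(X\cap X_0)\setminus H$ and $e'\in(X'\cap X_0)\setminus H$. Choose a hyperplane $H_1$ of $H$ containing $H\cap X_0$, and take $H_1+\mathbf Re+\mathbf Re'$.

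This completes the induction.

*Argument 4.* Put $q(0)=0$. By (11), $q(w\wedge u)$ is a positive constant times $\langle u,u\rangle_W$. Thus $q(u_1\wedge\cdots\wedge u_r)$ is a quadratic form in each $u_i$ separately. Interpolating in one variable at a time shows that it is a polynomial, homogeneous of degree $2r$.

This polynomial is unchanged when $[u_1\ \cdots\ u_r]$ is multiplied on the right by a matrix of determinant one. By the first fundamental theorem for $SL_r$ [20], every polynomial with this invariance is a polynomial in the maximal minors. Comparing degrees gives $q(x)=Q(x,x)$ for a symmetric bilinear form $Q$. Polarization and (9) now give (8). ∎

**Corollary 9.** *Assume (6). Let a criterion, continuous or not, select a minimizer of a fixed norm $\|\cdot\|$ on each $L(W,v)$. If the norm comes from an inner product, the classifier is strictly Bayes. Otherwise, it has an open blind set and is not strictly Bayes.*

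*Proof.* Suppose that $\|g\|^2=g^TM^{-1}g$ with $M$ positive definite. Let $P$ be the $M$-orthogonal projection with kernel $W$. The minimizer is $MPv/(v^TMPv)$. It satisfies (8) with

$$Q(u_1\wedge\cdots\wedge u_r,\ u_1'\wedge\cdots\wedge u_r')=\det[u_i^TMu_j'],$$

so Theorem 8 applies.

The implication (ii) $\Rightarrow$ (i) of Theorem 8 did not use continuity. It therefore remains to show that a norm with no open blind set comes from an inner product. Lemma 7 applies under this assumption, since the set constructed in Lemma 6 is open.

Fix $W$, and give $E=\mathbf R^m/W$ the norm $\|\cdot\|_*$ dual to the restriction of $\|\cdot\|$ to $W^\perp$. The minimizers on $L(W,v)$ are the subgradients of $\|\cdot\|_*$ at $v$, divided by $\|v\|_*$. At a point of differentiability the minimizer is unique. The criterion is then continuous at $L(W,v)$, because nearby minimizers are bounded and their limits are minimizers.

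Let $N(v;u)$ be the one-sided derivative of $\|\cdot\|_*$ at $v$ in the direction $u$. It is upper semicontinuous in $(v,u)$. The inequalities

$$N(v;-u)<0,\qquad N(u;v)<0\tag{12}$$

cannot both hold. If they did, they would hold at nearby independent points of differentiability, giving $g_v(u)>0>g_u(v)$ and contradicting Lemma 7.

Write $v\perp_Bu$ if $\|v+tu\|_*\ge\|v\|_*$ for all real $t$. Suppose that $v\perp_Bu$ but not $u\perp_Bv$. After changing the sign of $v$ if necessary, $N(u;v)<0$. For small $\delta>0$, put $v'=v+\delta u$ and $u'=u+\delta v'$. Convexity gives $N(v';-u)\le0$, so

$$N(v';-u')=N(v';-u)-\delta\|v'\|_*<0 .$$

Upper semicontinuity gives $N(u';v')<0$. Thus $u',v'$ satisfy (12), which is impossible. Hence $\perp_B$ is symmetric.

By the theorem of James [21], a real normed space of dimension at least three in which $\perp_B$ is symmetric is an inner product space. So $E$, and therefore its dual $W^\perp$, is an inner product space. Any two vectors of $\mathbf R^m$ lie in some $W^\perp$. The parallelogram law consequently holds for $\|\cdot\|$. ∎

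*Remark 1.* The minimum Frobenius norm selection of [1] is strictly Bayes for every $k$ and $m\ge n$. Fix the training class sizes. Let $\Psi$ be the least squared Frobenius norm of the linear part of an affine map that sends each of the $n+1$ points to $\mathbf e_i/\sqrt{n_i}$, where $i$ is its label. Let $A\alpha$ be the orthogonal projection of $h$ onto the hull. Splitting the linear part along and orthogonally to the hull gives

$$\Psi=\Psi_0(A,y)+\frac{d_j}{\operatorname{dist}(h,\operatorname{aff}(A))^2},$$

where $\Psi_0$ is the same minimum for the training points alone. This is the usual update formula for minimum-norm interpolation; see, e.g., [22]. The minimum-norm solution has its columns in $\operatorname{range}(S_t)$, so it classifies $h$ as it classifies $A\alpha$. By Lemma 1, it is strictly Bayes for $F\propto\exp(-\|A\|_F^2-|h|^2-\Psi)$.

## 4. Examples

### 4.1. A family of Bayes solutions

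Assume (6). Let $H\in\mathbf R^{m\times(n-1)}$ have a basis of $W$ as its first columns and $v$ as its last column. For each set $I$ of $n-1$ rows with $\det H_I\ne0$, let $g_I$ be the member of $L(W,v)$ supported on $I$. Choose weights $\gamma_I>0$ independent of the data. By Cramer's rule, formula (8) with $Q(x,x')=\sum_I\gamma_Ix_Ix_I'$ becomes

$$g=\frac{\sum_I\gamma_I(\det H_I)^2\,g_I}{\sum_I\gamma_I(\det H_I)^2}.$$

All these criteria are strictly Bayes. Equal weights give the minimum Euclidean norm solution, in agreement with the classical determinantal formula for the pseudoinverse [23].

The criterion determines the ratios $\rho$, and hence determines the weights up to a common factor. By Corollary 9, it minimizes a norm only if the weights are the principal minors of order $n-1$ of a positive definite matrix. When $m\ge n+3$, we have $\binom m{n-1}>m(m+1)/2$. Almost all weights then give a strictly Bayes criterion that minimizes no norm.

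### 4.2. A blind set for sparse ULDA

Take $m=5$ and $n_1=n_2=2$. Put $-\mathbf e_4$ in class 1 and $\mathbf e_4$ in class 2, and let

$$p_1=(2,1,0,0,0)^T,\qquad p_2=(0,2,1,0,0)^T,\qquad p_3=(1,0,2,0,0)^T .$$

Add $p_1$ to class 1 and $p_2$ to class 2. The solution set is

$$2g=\left(\tfrac{1-t}2,\ t,\ -1-2t,\ -1,\ t'\right)^T,\qquad t,t'\in\mathbf R,$$

and class 1 is chosen when $g^Th>0$. The unique $\ell_1$ minimizer has $t=-\frac12$ and $t'=0$. It gives $2g^Tp_3=\frac34$, so $p_3$ receives the label of $p_1$.

By cyclic symmetry of the first three coordinates, $p_1$ receives the label of $p_2$ when it is the test point, and $p_2$ receives the label of $p_3$. Exchanging the labels of the two training points among the $p_i$ changes the signs of the first three entries of $g$, so these statements remain true. The six decisions form the cycle (7).

All the minimizers are unique, so the decisions persist when the five points move slightly. As in Lemma 6, this gives an open blind set for the method of [4].

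### 4.3. Conclusions

We have studied the selection problem of [1] in terms of test error. In the Gaussian model with all parameters unknown and fixed training class sizes, every selection is admissible. Thus no uniform comparison of errors can justify the minimum-norm solution or any competitor. A justification comes instead from the Bayes property. Under (6), inner product norms are the only norms whose minimization is strictly Bayes for some exchangeable density, and (8) lists all continuous criteria with this property.

Theorem 4 uses the fact that the class probabilities are unknown, and we make no admissibility claim when they are known. Theorem 8 concerns two classes and selections that depend only on the solution set. We have not bounded the probability of a blind set. Extending the characterization to more classes and estimating this probability remain open.
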